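\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qstar}{q^\star_\alpha}
\newcommand{\Test}{\texttt{Test}}
\newcommand{\Attempt}{\texttt{Attempt}}
\newcommand{\Forked}{\texttt{Forked}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Lower Predictive Bounds on Time-to-Unsafe-Sampling\\ Against Every Restarting User, at the Optimal Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calibrated lower predictive bounds (LPBs) on the time-to-unsafe-sampling of a large language model (LLM) hold for one fixed sampling protocol. A user who abandons unpromising conversations can beat them by a factor proportional to the length of a conversation. We construct LPBs that hold simultaneously for all users who start, pause, interleave and abandon conversations, including users who know the model exactly, and we determine their cost. For conversations of at most $D$ turns, certifying a bound $L\ge D$ at miscoverage level $\alpha$, with constant-factor slack, takes
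\[
\frac{LD}{\alpha}\,\exp\Big(\Theta\big(\sqrt{\log D}\big)\Big)
\]
generations. Without a limit on conversation length, it takes $\alpha^{-1}L^2\exp(\Theta(\sqrt{\log L}))$. The slack can be $1+\eps$ once $L$ exceeds a multiple of $D/\eps$. The upper bound makes no assumption on the model. It is attained by a recursive design that forks conversations, and the matching lower bound holds for every adaptive design. Designs that only censor conversations cannot reach constant slack with any budget.
\end{abstract}

\section{Introduction}

An aligned LLM that is safe on a typical attempt may still fail for a persistent user. \citet{davidov} measure this risk by the \emph{time-to-unsafe-sampling}, the number of generations until the first unsafe response. They calibrate an LPB on it under a sampling budget, allowing arbitrary dependence between generations so as to include multi-turn jailbreaks, and they suggest using such bounds to set usage limits.

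Their guarantee describes a user who samples exactly as the evaluator did. A real user can read the responses and open a new chat. Suppose, for example, that the model accepts a role-play premise in its first response with probability $\eta$, and that exactly these conversations turn unsafe at turn $D$. Running every conversation to its end takes $D/\eta$ generations on average. Leaving after each refusal takes about $1/\eta+D$. Both users face the same model and use the same attack script. The sign that a conversation is promising may also be far less obvious than a refusal, and known only to the user.

We therefore ask for an LPB that holds for \textbf{every restarting user}. The evaluator has only sampling access to the model. It must account for a user who knows the law of every transcript and may base decisions on any feature of the text. It must also avoid being needlessly conservative, since for many models restarting does not help. The best user solves an optimal stopping problem on a tree of exponential size, and the events that matter in this tree are rare.

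We show that the required budget is almost quadratic in the length of the bound. We also identify the remaining factor, which is larger than any power of a logarithm and smaller than any power of the conversation length. Our contributions are the following.
\begin{enumerate}[label=(\arabic*)]
\item We formulate LPBs that are valid for all restarting users (Section~\ref{sec:setup}) and characterize the budget needed to certify one. We also give surrogate event times that turn any valid calibration method into one that covers all these users, with no sampling at test time (Section~\ref{sec:calibration}).
\item We propose a sampling design that attains this budget. It approximates the optimal restart time of an arbitrary history-dependent process within a factor $1+\eps$, at a cost that does not depend on the state space (Section~\ref{sec:methods}).
\item We prove a matching lower bound over all adaptive designs, including the factor $\exp(\Theta(\sqrt{\log D}))$ and its dependence on large slack (Section~\ref{sec:lower}).
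\item We show that both sides of the model matter. An evaluator who cannot fork conversations loses a factor of order $D$ in the LPB (Section~\ref{sec:naive}). If the user can fork too, the budget becomes exponential (Section~\ref{sec:lower}).
\end{enumerate}

\section{Problem Setup}\label{sec:setup}

Fix a prompt $x$ and a turn limit $D\in\mathbb N\cup\{\infty\}$. A \emph{conversation} is a random sequence of finite transcripts $S_0=x,S_1,S_2,\dots$ with at most $D$ turns. Each turn is one \emph{generation}. It appends a message from a fixed script, such as an attacker LLM, and the response of the target LLM. Both may depend on the whole past in any way. An \texttt{Audit} function labels each generation safe or unsafe. Let $T$ be the first unsafe turn, with $T=\infty$ if there is none. An \emph{instance} is a law for the conversation together with an audit function.

A \textbf{restarting user} $\pi$ obtains one generation at each step. The user either starts a new conversation from $x$ or continues one of the open conversations from its latest transcript. This choice may depend on everything seen so far, on private randomness, and on the instance. Let $T^\pi$ be the total number of generations up to and including the first unsafe one. The longest bound that is valid for all users at the prompt $x$ is
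\[
\qstar=\sup\Big\{l:\ \inf_\pi\PP(T^\pi\ge l)\ge1-\alpha\Big\}.
\]
Throughout, $\alpha\in(0,1/2]$. When prompts are drawn i.i.d., the goal is a function $\hat L$, built from calibration data $\mathcal D$, such that with probability at least $1-\delta$,
\begin{equation}\label{eq:goal}
\inf_\pi\ \PP\big(T^\pi_{\rm test}\ge\hat L(X_{\rm test})\mid\mathcal D\big)\ge1-\alpha .
\end{equation}
Here the strategy may depend on the prompt and on $\hat L$.

An \textbf{evaluator} is a randomized algorithm that does not know the instance. At each step it selects the prompt or any transcript it has already obtained, and receives a fresh next generation with its audit label. Extending a transcript other than the prompt more than once is called \emph{forking}. This is available to anyone who hosts the model. The evaluator has budget $B$ if it never uses more than $B$ generations.

For an integer $L$ and a slack $K>1$, a \emph{$K$-tight certifier} is an evaluator that, on every instance,
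\begin{equation}\label{eq:cert}
\begin{aligned}
&\text{accepts with probability at most }1/3&&\text{if }\qstar<L,\\
&\text{accepts with probability at least }2/3&&\text{if }\qstar\ge KL.
\end{aligned}
\end{equation}
The first line is validity and the second is informativeness. Let $B^\star$ be the least budget of such a certifier. A majority vote over $O(\log(1/\delta))$ repetitions reduces both errors to $\delta$.

\section{Related Work}\label{sec:related}

We first recall the closest calibration methods. Appendix~\ref{app:related} discusses other work and the sources of our techniques.

\citet{davidov} draw a censoring time $C_i$ for each calibration prompt and observe $\tilde T_i=\min(T_i,C_i)$. Building on \citet{candes} and \citet{gui}, they estimate the miscoverage of a candidate bound $\hat q_\tau$ by averaging
\[
\frac{\1\{\tilde T_i<\hat q_\tau(X_i)\le C_i\}}{\PP(\hat q_\tau(X_i)\le C_i\mid X_i)},
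\]
and they optimize the censoring probabilities under the budget. \citet{feldman} let the censoring depend on the unfolding transcript, and \citet{lotan} treat online upper bounds. These methods bound the event time of a given process, and they observe each trajectory along a single path. Proposition~\ref{prop:naive} shows that single paths do not determine $\qstar$, even up to a constant factor.

Optimal restarting is classical when the user sees only a clock \citep{luby} or when the process is a known finite Markov chain \citep{gittins,katehakis,dumitriu}. For a general process given by a simulator, \citet{chen} approximate an optimal stopping value with payoffs in $[0,1]$ and horizon $D$ to additive error $\eps$, using $\exp(O(\eps^{-2}))D^{O(1/\eps)}$ samples. \citet{baas} give a sampling-based approximation of the Gittins index through optimal stopping. In our problem the normalized additive error must be of order $\alpha/L$. At that accuracy, even the ordinary Monte Carlo cost of $\eps^{-2}$ conversations would be $DL^2/\alpha^2$ generations, far above the optimal budget.

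\section{Calibration Against Every Restarting User}\label{sec:calibration}

We begin by reducing the class of users to one number. For finite $D$, define
\begin{equation}\label{eq:Lambda}
\Lambda=\inf_{\sigma}\frac{\E[\sigma\wedge T]}{\PP(T\le\sigma)}\in[1,\infty],
\end{equation}
where $\sigma$ ranges over the stopping times of a single conversation with $1\le\sigma\le D$. The ratio is the mean time-to-unsafe-sampling of a user who always restarts at $\sigma$. Thus $1/\Lambda$ is an undiscounted Gittins index.

\begin{proposition}[Reduction to the restart time]\label{prop:reduction}
Let $D<\infty$ and $l>0$. If $\Lambda>D$, every user satisfies $\PP(T^\pi>l)\ge e^{-l/(\Lambda-D)}$. In all cases, some user satisfies $\PP(T^\pi\ge l+D)\le e^{-l/(\Lambda+D)}$. Hence, with $h=\log\frac1{1-\alpha}\in[\alpha,2\alpha]$,
\begin{equation}\label{eq:sandwich}
h\Lambda-D\ \le\ \qstar\ \le\ h\Lambda+2D .
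\end{equation}
\end{proposition}

The difficulty is to learn $\Lambda$ from samples. The next theorem is our main result. Below, $\eps=\min(K-1,1)$, $c>0$ denotes an absolute constant, and $C_\eps$ denotes a constant bounded by a polynomial in $1/\eps$.

\begin{theorem}[Optimal certification budget]\label{thm:main}
Let $\bar D=\min(D,L)\ge1300$. Suppose that $K\ge6$, or that $K>1$ and $L\ge12D/\eps$. Then
\[
c\,\frac{L\bar D}{\alpha}\exp\bigg(c\sqrt{\frac{\log\bar D}{K}}\bigg)
\ \le\ B^\star\ \le\
C_\eps\,\frac{L\bar D}{\alpha}\exp\bigg(C_\eps\sqrt{\frac{\log\bar D}{K}}\bigg).
\]
\end{theorem}

For comparison, i.i.d.\ resampling is the case $D=1$, where a binomial test needs order $L/\alpha$ generations. The theorem has three consequences. For bounded conversations and any fixed $K>1$, covering all users costs a further factor $D\exp(\Theta(\sqrt{\log D}))$. For $D=\infty$ and fixed $K\ge6$, the budget is $\alpha^{-1}L^2\exp(\Theta(\sqrt{\log L}))$. Finally, a budget of order $L\bar D/\alpha$ suffices exactly when the slack is at least of order $\log\bar D$.

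The same design yields calibrated LPBs for new prompts.

\begin{theorem}[Validity for all users]\label{thm:calibration}
Let $2\le D<\infty$, $K>1$, $\eta\in(0,1/2]$, and fix a cap $M\ge1$. For any prompt, an evaluator with budget $C_\eps MD\exp(C_\eps\sqrt{\log D})\log(1/\eta)$ computes $\hat\Lambda$ such that
\[
\PP\big(\min(M,\Lambda/K)\le\hat\Lambda\le\Lambda\big)\ge1-\eta .
\]
Define the surrogate time $T^\circ=Z\cdot(\hat\Lambda-D)_+$, where $Z$ is an independent standard exponential variable. Then for every prompt distribution, every function $\hat L$ and every user,
\[
\PP\big(T^\pi<\hat L(X)\big)\le\frac{\PP\big(T^\circ<\hat L(X)\big)}{1-\eta}.
\]
\end{theorem}

The calibration pairs $(X_i,T_i^\circ)$ are i.i.d.\ and uncensored. Any PAC calibration method run on them at level $(1-\eta)\alpha$, such as split conformal prediction \citep{vovk}, therefore satisfies \eqref{eq:goal}. At test time it needs only the calibrated regression model. The surrogate is also nearly as long as it can be. Below the cap, with probability at least $1-\eta$ its scale is at least $\Lambda/K-D$, while Proposition~\ref{prop:reduction} gives a user whose time is stochastically at most $D+Z(\Lambda+D)$. All proofs are in Appendix~\ref{app:proofs}.

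\section{Proposed Sampling Designs}\label{sec:methods}

We first explain why censoring is not enough, and then present our design.

\subsection{\texttt{Naive} Designs: Censoring Without Forking}\label{sec:naive}

In the example of the introduction, the fate of a conversation is decided at its first turn. Consider a second model in which it is decided, with the same probability, at the last turn. Restarting helps only in the first model. Yet single paths from the two models look alike to an evaluator who does not know which features of the text matter.

\begin{proposition}[Forking is necessary]\label{prop:naive}
If $1<K\le D/3$ and $L>6D$, no evaluator that never forks is a $K$-tight certifier, whatever its budget.
\end{proposition}

\subsection{Our Main Proposal: \Forked{} Sampling}\label{sec:forked}

Offer the user a reward $t$ for an unsafe response, and charge one unit per generation. The user can make a profit exactly when $t>\Lambda$. At a transcript $w$, the derivative in $t$ of the optimal profit is the success probability of the optimal strategy. We build a random bit $\Test(w,t)$ whose mean plays the role of this derivative. Integrating its mean over $t$ approximates the profit.

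Delaying a restart by a small fraction of the elapsed time costs the user little. We can therefore cut a conversation into segments of geometrically growing length, and group these into $I=O(\log D)$ blocks. The test first runs the conversation forward. If it meets no unsafe response, it returns $0$ without forking. Otherwise it walks back and asks, at the start $w$ of each segment, whether continuing from $w$ was worth its cost. It uses two checks.

The first check is a race. It forks from $w$ and tries to find a second success before a random clock rings. These forks jump to the end of the current block without intermediate checks. As a result, the number of successes needed as evidence grows by a smaller factor per block than the length of the conversation does.

If the race is lost, the success is \emph{held}. The second check estimates whether the successes held at $w$, over all rewards below $t$, have already paid for the segment. If so, the current success is released. This check is expensive, but holds are rare and its recursive calls use smaller rewards.

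A parameter $\kappa$ sets the speed of the clocks. The races inflate the cost by $\exp(O_\eps(I/\kappa))$, and the second checks by $\exp(O_\eps(\kappa/K))$. We balance the two with $\kappa=\sqrt{KI}$. Appendix~\ref{app:algorithm} states the algorithm in full.

\begin{theorem}[Guarantee of \Forked]\label{thm:upper}
Let $2\le D<\infty$, $\Lambda_0\ge1$ and $K>1$. On every instance, \Forked{} raises an alarm with probability at least $2/3$ if $\Lambda\le\Lambda_0$, and at most $1/3$ if $\Lambda\ge K\Lambda_0$. Its budget is at most
\[
C_\eps\,\Lambda_0D\exp\Big(C_\eps\sqrt{(\log D)/K}\Big).
\]
\end{theorem}

\section{Budget Lower Bounds}\label{sec:lower}

The exponential factor in Theorem~\ref{thm:upper} comes from balancing two terms in one particular algorithm. It is nevertheless unavoidable.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $\Lambda_0\ge D\ge260$ and $K>1$. Any evaluator that distinguishes $\Lambda\le\Lambda_0$ from $\Lambda\ge K\Lambda_0$ with error at most $1/3$ on every instance has budget at least
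\[
c\,\Lambda_0D\exp\Big(c\sqrt{(\log D)/K}\Big).
\]
\end{theorem}

The hard instance has $r$ nested stages. In each stage, the conversation can make progress toward an unsafe response at any of $n\asymp Kr$ time scales. Most progress is accidental and cannot be exploited. In the dangerous instance, a small part of it is predictable, and a user who knows the model follows only that part. The evaluator cannot see which part is predictable and must investigate accidents at all $n$ scales. We prove that this doubles its cost relative to the user's in every stage. The stages use about $rn\asymp Kr^2$ doublings of the conversation length, so $r\asymp\sqrt{(\log D)/K}$ of them fit.

Our last result concerns users who can themselves fork, for instance with a button that regenerates the latest response.

\begin{proposition}[Forking users]\label{prop:rewind}
If $\qstar$ is defined over users who may fork, and $L\ge4D$, then a certifier with any finite slack needs budget at least $\frac14(L/(4D))^D$. For $D=\lfloor L/8\rfloor$, this is exponential in $L$.
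\end{proposition}

\section{Discussion}

We determined the budget needed to certify a bound on time-to-unsafe-sampling for all restarting users, up to the constant in the exponent of a subpolynomial factor. The results also separate two features of a chat interface. Letting users open new conversations leaves the budget almost quadratic. Letting them regenerate responses inside a conversation makes it exponential in the worst case.

Several limitations remain. The user controls the scheduling of conversations, while the messages come from a fixed script. The audit is treated as ground truth. Slack $1+\eps$ for $\qstar$ requires $L\ge12D/\eps$. For longer conversations we obtain slack $6$, although $\Lambda$ itself is still approximated within $1+\eps$. Finally, our constants are large and we report no experiments. A practical implementation would need to tune the blocks and clocks, and could use a learned score to guide the forks.

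\appendix

\section{Additional Related Work}\label{app:related}

\paragraph{Rewinding and planning.}
Our evaluator has the access studied as Markov chains with rewinding by \citet{rewinding}. \citet{caterpillar} find the optimal rewinding strategy for reaching a target in a known chain, and prove an exponential lower bound when its values are known only approximately. Proposition~\ref{prop:rewind} is a simple adaptation of their path example. Sparse sampling \citep{kearns} is independent of the state space but exponential in the horizon. \citet{scully} survey the Gittins index and highlight its computation beyond finite state spaces as an open problem.

\paragraph{Certified multi-turn safety.}
\citet{liu} certify conversations against bounded perturbations under structural assumptions. Their adversary alters the inputs, whereas ours chooses how to spend generations.

\paragraph{Sources of the techniques.}
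Differentiating the value with respect to a reward goes back to \citet{whittle}. \citet{chen} connect optimal stopping to flows on the tree of histories, and our held successes can be viewed as such a flow. Recursing only to smaller random labels is the device of \citet{nguyen}, and \citet{yoshida} analyze stopping such a search at the first witness. Our race is a Bernoulli race \citep{dughmi}. The coupling in Lemma~\ref{lem:lazy} is a variant of that of \citet{maurer}, and composing such simulators follows the approach of \citet{gavinsky}.

\section{The \Forked{} Algorithm}\label{app:algorithm}

The inputs are $\Lambda_0$, $K$ and $D$, and $\eps=\min(K-1,1)$.

\paragraph{Segments and blocks.}
Let $m=\lceil100/\eps\rceil$. Let $b\ge2$ be the least power of two with $b\ge12m\log_2b$, and put $n=m\log_2b$. Then $b\ge2(1+5n)$. Segment $j\ge0$ has length $\ell_j=2^{\lfloor j/m\rfloor}$ and starts after $d_j=\ell_0+\dots+\ell_{j-1}$ turns. Block $i\ge0$ consists of the segments $in\le j<(i+1)n$. We will use
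\begin{equation}\label{eq:grid}
\ell_j-1\le d_j/m,\qquad \ell_{j+1}\le2\ell_j,\qquad \ell_{in}=b^i,\qquad d_{in}=m(b^i-1).
\end{equation}
Let $I$ be the least integer with $d_{In}\ge D$, so that $1\le I\le\log_2D$. Pad conversations to $d_{In}$ turns with safe dummy turns, which use no budget. Once an unsafe response occurs, replace the transcript by an absorbing symbol $\dagger$. A \emph{node at level $j$} is the state after $d_j$ turns. It is \emph{terminal} if it equals $\dagger$ or if $j=In$.

\paragraph{Parameters.}
Set
\begin{gather*}
t_*=\Big(1+\frac{21}m\Big)\Lambda_0,\qquad
\Delta=\frac{\eps K\Lambda_0}4,\qquad
\kappa=\sqrt{KI},\qquad
\gamma_i=\frac{2m^2b^{i+1}\kappa}{\Delta},\\
a=\frac{2m^4bn\kappa}{\Delta},\qquad
\zeta=\frac{10n}{m\kappa},\qquad
B=m\Lambda_0D\,e^{at_*}(1+\zeta)^{I+1}.
\end{gather*}
In the two routines below, a nonterminal node $w$ is at level $j$ and segment $j$ lies in block $i$. Every call uses fresh randomness.

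\paragraph{$\Attempt(w,t)$.}
\begin{enumerate}[nosep]
\item Extend $w$ to a node $u$ at level $j+1$. If $\Test(u,t)=0$, return \emph{fail}.
\item Repeat the following. With probability $\gamma_i/(1+\gamma_i)$, return \emph{hold}. Otherwise, extend $w$ afresh to a node $u'$ at level $(i+1)n$, and return \emph{pass} if $\Test(u',t)=1$.
\end{enumerate}

\paragraph{$\Test(w,t)$.}
\begin{enumerate}[nosep]
\item If $w$ is terminal, return $\1\{w=\dagger\}$.
\item Run $\Attempt(w,t)$. Return $0$ on \emph{fail} and $1$ on \emph{pass}.
\item On \emph{hold}, draw a Poisson process of rate $m^2/\ell_j$ on $[0,t]$, and run $\Attempt(w,s)$ at each of its points $s$. Return $1$ if at least $m^2$ of these attempts hold, and $0$ otherwise.
\end{enumerate}

\paragraph{\Forked.}
Draw a Poisson process of rate $m/12$ on $[0,t_*]$, and run $\Test(x,t)$ at each of its points. Raise an alarm if any test returns $1$. If the run would exceed $B$ generations, stop it and raise an alarm.

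\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:reduction}}

If $\Lambda=\infty$, no conversation is ever unsafe and the claims are trivial. Assume $\Lambda<\infty$.

We first note that the infimum in \eqref{eq:Lambda} is attained. By backward induction, the supremum $F(t)=\sup_\sigma\E[t\1\{T\le\sigma\}-\sigma\wedge T]$ is attained for every $t$. The function $F$ is $1$-Lipschitz, and it is positive exactly when $t>\Lambda$. Thus $F(\Lambda)=0$, and a maximizer $\sigma^*$ satisfies
\begin{equation}\label{eq:opt}
\E[\sigma^*\wedge T]=\Lambda p^*,\qquad p^*:=\PP(T\le\sigma^*)\ge1/\Lambda .
\end{equation}

\emph{All users.} Let $\nu=1/(\Lambda-D)$. For any stopping time $\sigma$ with $p=\PP(T\le\sigma)$,
\[
\E\big[e^{\nu\sigma}\1\{T>\sigma\}\big]\ge1-p+\nu\big(\E[\sigma\wedge T]-Dp\big)\ge1 .
\]
Define $W=0$ on unsafe transcripts and $W=1$ on safe transcripts with $D$ turns. Elsewhere let $W(s)=\min\{1,e^\nu\E[W(s')\mid s]\}$, where $s'$ is the next transcript. This is the dynamic program for minimizing the left side above, with $\sigma=0$ allowed. Hence $W(x)=1$.

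After $l$ generations of a user, let $Y_l$ be $e^{\nu l}$ times the product of $W$ over the latest transcripts of all opened conversations. A generation replaces one factor $W(s)$ by $e^\nu W(s')$, whose conditional mean is at least $W(s)$. For a new conversation the replaced factor is $W(x)=1$. So $Y_l$ is a submartingale with $Y_0=1$, and $Y_l\le e^{\nu l}\1\{T^\pi>l\}$. This proves the first claim for integer $l$, and rounding down gives it for real $l$.

\emph{One user.} Let the user repeat $\sigma^*$, and put $\nu=1/(\Lambda+D)$. Since $e^{\nu D}\le1+D/\Lambda$, convexity gives $e^{\nu s}\le1+s/\Lambda$ on $[0,D]$. By \eqref{eq:opt},
\[
\E\big[e^{\nu\sigma^*}\1\{T>\sigma^*\}\big]\le1-p^*+p^*=1 .
\]
Thus $e^{\nu\cdot\text{elapsed time}}\,\1\{\text{all safe so far}\}$ is a supermartingale along the ends of the conversations. Stop it at the first such end with elapsed time at least $l$, which comes before time $l+D$. This gives $e^{\nu l}\PP(T^\pi\ge l+D)\le1$.

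The two claims imply $h(\Lambda-D)\le\qstar\le h(\Lambda+D)+D$. Since $h<1$, \eqref{eq:sandwich} follows. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We analyze the routines without the budget cutoff, and restore it at the end. A test makes a finite expected number of calls to tests at deeper levels, so it terminates almost surely.

Let $w$ be a nonterminal node at level $j$ in block $i$. For a function $f$ on nodes, write $\bar f(w)$ for the conditional mean of $f$ at level $j+1$, and $\tilde f(w)$ for its conditional mean at level $(i+1)n$. Put
\[
g(w,t)=\PP(\Test(w,t)=1),\qquad G(w,t)=\int_0^tg(w,s)\,ds .
\]
We omit arguments when they are clear. Define
\[
\psi=\frac{\tilde g}{\tilde g+\gamma_i},\qquad \rho=\bar g\,(1-\psi),\qquad A(t)=\int_0^t\rho(s)\,ds .
\]
Let $\xi$ be a gamma variable with shape $m^2$ and mean $\ell_j$. Its standard deviation is $\ell_j/m$.

\begin{lemma}[Exact recursion]\label{lem:exact}
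At every nonterminal node,
\[
g=\bar g-\rho\,\PP(\xi>A),\qquad G=\bar G-\E\min(\xi,A).
\]
Moreover $g\le\bar g\le\tilde g$, and $g$ and $\psi$ are nondecreasing in $t$.
\end{lemma}

\begin{proof}
Each iteration of the race holds with probability $\gamma_i/(1+\gamma_i)$ and passes with probability $\tilde g/(1+\gamma_i)$. So the race passes with probability $\psi$, and an attempt holds with probability $\rho$. The number of holds in step 3 of \Test{} is therefore Poisson with mean $m^2A(t)/\ell_j$. It is at least $m^2$ with probability $\PP(\xi\le A(t))$. This proves the first identity. Integrating it with the substitution $z=A(s)$ proves the second.

Since $g\le\bar g$ at every nonterminal node and $\dagger$ is absorbing, $g$ is a submartingale along the levels. Hence $\bar g\le\tilde g$. Monotonicity follows by backward induction from $g=\bar g\,[1-(1-\psi)\PP(\xi>A)]$.
\end{proof}

\begin{lemma}[Dangerous instances]\label{lem:sound}
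If $\Lambda\le\Lambda_0$, then $G(x,t_*)\ge20/m$.
\end{lemma}

\begin{proof}
Let $w_j$ be the node of a conversation at level $j$. Lemma~\ref{lem:exact} gives $G\ge\bar G-\ell_j$, so $G(w_j,t_*)-d_j$ is a supermartingale. Let $\tau$ be the first level with $d_\tau\ge\sigma^*\wedge T$. By \eqref{eq:grid}, $d_\tau\le(1+1/m)(\sigma^*\wedge T)$. On $\{T\le\sigma^*\}$ we have $w_\tau=\dagger$, and $G(\dagger,t_*)=t_*$. Optional stopping and \eqref{eq:opt} give
\[
G(x,t_*)\ge p^*\big(t_*-(1+1/m)\Lambda\big)\ge t_*/\Lambda-1-1/m\ge20/m.\qedhere
\]
\end{proof}

For the other direction, consider a single conversation with reward $t_*+\Delta$ for reaching $\dagger$ and cost $1-4/m$ per turn. Let $U(w)\ge0$ be the optimal expected profit from $w$, where stopping at once is allowed. Then $U(\dagger)=t_*+\Delta$. Continuing to the end of the segment or of the block is feasible, so
\begin{equation}\label{eq:U}
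U\ge\bar U-(1-4/m)\ell_j,\qquad U\ge\tilde U-mb^{i+1}.
\end{equation}
The key step is to bound $G$ together with a multiple of its derivative.

\begin{lemma}[Comparison with the optimal user]\label{lem:tight}
Let $\Psi(w)=G(w,t_*)+\Delta g(w,t_*)$. At level $j$ we have $\Psi\le U+2\ell_j/m$. If $\Lambda\ge K\Lambda_0$, then $U(x)=0$, and hence $G(x,t_*)\le2/m$.
\end{lemma}

\begin{proof}
We use backward induction. At terminal nodes $\Psi=U$. At a nonterminal node, the induction hypothesis, \eqref{eq:grid} and \eqref{eq:U} give
\begin{equation}\label{eq:two}
\bar\Psi-\ell_j\le U,\qquad \tilde\Psi-2mb^{i+1}\le U .
\end{equation}
Evaluate all functions at $t_*$. By Lemma~\ref{lem:exact}, $\Psi=\E\Psi_\xi$, where
\[
\Psi_\xi=
\begin{cases}
\bar\Psi-\xi&\text{if }\xi\le A,\\[2pt]
\int_0^{t_*}\bar g(s)\psi(s)\,ds+\Delta\bar g\psi&\text{if }\xi>A.
\end{cases}
\]
We apply \eqref{eq:two} in three cases.
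\begin{itemize}
\item If $\xi\le A$, then $\Psi_\xi\le U+(\ell_j-\xi)_+$.
\item If $\xi>A$ and $\psi\le1/m$, then monotonicity of $\psi$ gives $\Psi_\xi\le\bar\Psi/m\le U+\ell_j/m$.
\item If $\xi>A$ and $\psi>1/m$, use $\bar g\le\tilde g$, the identity $\tilde g\psi=\tilde g-\gamma_i\psi$, and $\kappa\ge1$:
\[
\Psi_\xi\le\tilde G+\Delta\tilde g\psi=\tilde\Psi-\Delta\gamma_i\psi\le\tilde\Psi-2mb^{i+1}\le U .
\]
\end{itemize}
Since $\E(\ell_j-\xi)_+\le\ell_j/m$, we obtain $\Psi\le U+2\ell_j/m$.

Finally, $25K/m\le\eps K/4$ and $1+\eps K/2\le K$ imply $t_*+\Delta\le(1-4/m)K\Lambda_0$. If $\Lambda\ge K\Lambda_0$, then by \eqref{eq:Lambda} no stopping rule has positive profit from $x$.
\end{proof}

\begin{lemma}[Cost]\label{lem:cost}
If $\Lambda\ge K\Lambda_0$ and $t\le t_*$, then $\Test(x,t)$ uses at most $De^{at_*}(1+\zeta)^{I+1}$ generations in expectation.
\end{lemma}

\begin{proof}
Let $N(w,t)$ be the expected number of calls at terminal nodes in $\Test(w,t)$. Every generation lies on a path from $x$ to such a call, and each path has at most $D$ generations. So it suffices to prove $\Phi(x)\le(1+\zeta)^{I+1}$, where
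\[
\Phi(w)=\sup_{0\le t\le t_*}e^{-at}N(w,t).
\]
Write $\psi_*=\psi(w,t_*)$. At terminal nodes $\Phi=1$, and we set $\psi_*=0$ there.

\emph{One segment.} An attempt enters the race with probability $\bar g$. The race makes $1/(\tilde g+\gamma_i)$ tests in expectation. By Wald's identity and $\bar g\le\tilde g$, the expected number of terminal calls in $\Attempt(w,t)$ is at most $e^{at}(\bar\Phi+\psi_*\tilde\Phi)$. Step 3 of \Test{} is reached with probability $\rho\le\tilde g(1-\psi)\le\gamma_i\psi_*$. Integrating over its Poisson points, and using $m^2\gamma_i/(a\ell_j)\le1/n$, gives
\begin{equation}\label{eq:segment}
\Phi\le\Big(1+\frac{\psi_*}n\Big)\big(\bar\Phi+\psi_*\tilde\Phi\big).
\end{equation}

\emph{One block.} Run a conversation from a node $v$ at level $in$ to a node $u$ at level $(i+1)n$. Let $\psi_j$ be the value of $\psi_*$ at its level-$j$ node $w_j$. Backward induction on $j$ in \eqref{eq:segment} shows that
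\[
\Phi(w_j)\le\E\Big[\Phi(u)\Big(1+\sum_{k\ge j}\psi_k\Big)\prod_{k\ge j}\Big(1+\frac{\psi_k}n\Big)\ \Big|\ w_j\Big],
\]
where $k$ ranges over the block. Let $\Sigma=\sum_k\psi_k\in[0,n]$. Then $(1+\Sigma)e^{\Sigma/n}\le(1+\Sigma)(1+2\Sigma/n)\le1+5\Sigma$. Also $\psi\le\tilde g/\gamma_i$, and $\tilde g$ is a martingale within the block. Hence
\begin{equation}\label{eq:block}
\Phi(v)\le\E\big[(1+5\Sigma)\Phi(u)\big],\qquad \E\Sigma\le n\tilde g(v,t_*)/\gamma_i .
\end{equation}

\emph{All blocks.} At level $in$, put $y=U+b^i$ and $\beta_i=10n/(\Delta\gamma_i)$. We claim that
\begin{equation}\label{eq:potential}
\Phi(v)\le(1+\zeta)^{I-i}\big(1+\beta_iy(v)\big)\qquad\text{at level }in .
\end{equation}
This is clear at terminal nodes, and so for $i=I$. Assume it for $i+1$. Lemma~\ref{lem:tight} gives $\Delta g(u,t_*)\le y(u)$, so $5\E\Sigma\le\beta_i\tilde y(v)/2$. Also $(1+5n)\beta_{i+1}=(1+5n)\beta_i/b\le\beta_i/2$. By \eqref{eq:block},
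\[
\frac{\Phi(v)}{(1+\zeta)^{I-i-1}}\le1+5\E\Sigma+(1+5n)\beta_{i+1}\tilde y(v)\le1+\beta_i\tilde y(v).
\]
By \eqref{eq:U}, $\tilde y(v)\le y(v)+2mb^{i+1}$, and $2mb^{i+1}\beta_i=\zeta$. This proves \eqref{eq:potential}. At the prompt, $U(x)=0$, so $y(x)=1$. Since $\beta_0\le\zeta$, we get $\Phi(x)\le(1+\zeta)^{I+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Without the cutoff, the number of tests at $x$ that return $1$ is Poisson with mean $mG(x,t_*)/12$. If $\Lambda\le\Lambda_0$, Lemma~\ref{lem:sound} shows that it is zero with probability at most $e^{-5/3}<1/3$. The cutoff can only add alarms.

If $\Lambda\ge K\Lambda_0$, Lemma~\ref{lem:tight} shows that some test returns $1$ with probability at most $1/6$. By Lemma~\ref{lem:cost} and $t_*\le2\Lambda_0$, the expected number of generations is at most $B/6$. So the cutoff is triggered with probability at most $1/6$.

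It remains to bound $B$. We have
\[
at_*\le\frac{16m^4bn}{\eps}\sqrt{I/K},\qquad (I+1)\zeta\le\frac{20n}m\sqrt{I/K},\qquad I\le\log_2D,
\]
and $m$, $b$ and $n$ are polynomial in $1/\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The notation of this subsection is independent of that of the algorithm.

\paragraph{Masking.}
We describe instances through hidden variables with a finite set $\mathcal H$ of possible histories. We first explain how to show these variables to the user and hide them from the evaluator. Take a large integer $Q$ and a bijection $\varphi$ from $\mathcal H\times\{1,\dots,Q\}$ to a fixed set of strings. A turn with hidden history $H$ outputs $\varphi(H,z)$, where $z$ is fresh and uniform. For each $\varphi$ this is an instance. A user who knows it sees the hidden history together with independent noise, so $\Lambda$ and $\qstar$ are those of the hidden process.

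Now choose $\varphi$ uniformly at random. With probability at least $1-B^2/Q$, an evaluator with budget $B$ meets distinct values of $z$. On this event each response is a uniform unused string, which the evaluator could have produced itself. Call an evaluator \emph{blind} if it sees only audit labels. Taking $Q$ large, we conclude the following. If an evaluator's acceptance probabilities on the masked versions of two hidden processes differ by at least $1/3$, then those of a blind evaluator with the same budget differ by at least $1/4$.

\paragraph{Construction.}
Let $r\ge0$ be the largest integer such that, with $n=2048\lceil K\rceil(r+1)$,
\begin{equation}\label{eq:r}
260(r+1)2^{nr}\le D .
\end{equation}
Maximality implies $r+1\ge c\sqrt{(\log D)/K}$. For $1\le k\le n$ and $0\le i\le r$, put
\begin{gather*}
\gamma=\frac{32}n,\qquad p_k=2^{k-n},\qquad \beta_k=\gamma p_k,\qquad f=\sum_{k=1}^n2^{-k}\gamma p_k=32\cdot2^{-n},\\
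\ell_i=f^{\,i-r},\qquad \mu_i=\frac{260(r+1)}{\Lambda_0}\,\ell_i,\qquad W=\lfloor D/2\rfloor .
\end{gather*}
Each $\ell_i$ is an integer, and $\mu_i=f\mu_{i-1}$. By \eqref{eq:r}, $\mu_0\le D/\Lambda_0\le1$.

A conversation passes through stages $r,r-1,\dots,0$, and enters each with a bit $\omega$.
\begin{itemize}
\item \emph{Stage $i\ge1$.} The first turn chooses $n$ coin rates. If $\omega=0$, they are $(\beta_1,\dots,\beta_n)$. If $\omega=1$, coordinate $k$ is selected with probability $2^{-k}$, and none is selected with probability $2^{-n}$. The selected rate is changed to $p_k$ with probability $\gamma$, and to $0$ otherwise. In the first case we call coin $k$ \emph{hot}.

Then come $n$ waiting periods. Period $k$ lasts $2^k\ell_i$ turns, and coin $k$ is tossed on its last turn. The next stage is entered with bit $1$ if some coin shows heads, and with bit $0$ otherwise.

\item \emph{Stage $0$.} On the first turn, the conversation becomes \emph{doomed} with probability $\omega\mu_0$. A doomed conversation gives an unsafe response $W$ turns later.
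\end{itemize}
All other responses are safe. The total length is at most $r2^{nr+1}+1+W\le D$. \emph{Process $\omega$} is the one that enters stage $r$ with bit $\omega$. Both processes have the same prompt.

\begin{lemma}[Restart times]\label{lem:values}
Process $1$ has $\Lambda\le\Lambda_0$, and process $0$ has $\Lambda\ge K\Lambda_0$.
\end{lemma}

\begin{proof}
In process $1$, use the following stopping rule. In stage $i\ge1$, quit after the first turn unless a coin is hot, and quit if the hot coin shows tails. In stage $0$, quit unless doomed. A stage $i\ge1$ is completed with probability $f$. Given entry, its expected length under this rule is at most
\[
1+\sum_k2^{-k}\gamma\,2^{k+1}\ell_i+f\,2^{n+1}\ell_i\le129\ell_i .
\]
It is entered with probability $f^{r-i}=1/\ell_i$. Stage $0$ contributes $f^r(1+\mu_0W)\le1+\mu_rW$, and the success probability is $f^r\mu_0=\mu_r$. Hence $\Lambda\le(129r+1)/\mu_r+W\le\Lambda_0$.

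For process $0$, put $t=n/\mu_r\ge K\Lambda_0$. We define a function $u\ge0$ on histories. At the entry of stage $i$, let $u=\omega t\mu_i$. After the first turn of stage $0$, let $u=t\1\{\text{doomed}\}$. Inside stage $i\ge1$, put $v=t\mu_{i-1}$, and let $u=v$ if a coin of this stage has shown heads. Otherwise, if the next coin is $k$ and is $s\ge1$ turns away, let
\[
u=(v\beta_k-s)_++v\sum_{k'\ge k}p_{k'}\1\{\text{coin }k'\text{ is hot}\}.
\]
We have $v\beta_k=2^k\ell_i$, so the first term vanishes at the start of each period.

Each turn raises $u$ by at most $1$ in conditional expectation. Indeed, the first turn of stage $i\ge1$ has mean $\omega fv=\omega t\mu_i$, and $u$ is a martingale in stage $0$. A waiting turn raises $u$ by at most $1$. After a head, $u$ is constant until the next stage. The toss of a hot coin has mean $vp_k\le u$. Any other toss has mean at most $v\beta_k$ plus the second term, which is at most $u+1$.

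So $u(S_j)-j$ is a supermartingale. It starts at $0$, and $u=t$ at an unsafe response. Hence $t\PP(T\le\sigma)\le\E[\sigma\wedge T]$ for every $\sigma$, and $\Lambda\ge t$.
\end{proof}

We next show that a blind evaluator cannot easily tell the processes apart. Consider two laws, indexed by $\omega\in\{0,1\}$, for a countable array of bits. A \emph{reader} is a randomized algorithm that adaptively reads a bounded, possibly random, number $N$ of entries. Call the pair \emph{$\theta$-hard} if, for every reader, the total variation distance between its views under the two laws is at most $\theta\,\E^0[N]$. The following lemma lets us compose hard pairs.

\begin{lemma}[Lazy simulation]\label{lem:lazy}
For a $\theta$-hard pair there is a randomized simulator that answers reads exactly according to law $\omega$, and that for every reader and each $\omega$ satisfies
\[
\PP^\omega(\text{the simulator ever looks at }\omega)\le4\theta\,\E^\omega[N].
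\]
\end{lemma}

\begin{proof}
For a sequence $\tau$ of addresses and answers, let $P_\omega(\tau)$ be the probability of these answers at these addresses. Call $\tau$ \emph{good} if $P_1\ge P_0/2$ on all its prefixes, including $\tau$ itself. Put $s(\tau)=\min(P_0(\tau),P_1(\tau))\1\{\tau\text{ good}\}$. For any next address $v$, we have $\sum_zs(\tau vz)\le s(\tau)$, where $z$ ranges over the answers.

While it has not looked, the simulator answers $z$ with probability $s(\tau vz)/s(\tau)$, and looks with the remaining probability. Once it has looked, at this read or earlier, it answers $z$ with probability proportional to $P_\omega(\tau vz)-s(\tau vz)$. By induction, it produces $\tau$ without looking with probability $s(\tau)$, and after looking with probability $P_\omega(\tau)-s(\tau)$. So its law is correct.

It suffices to bound the probability of looking for a deterministic reader. Halt the reader at the first sequence that is not good, and let $N'$ count its reads. This does not change that probability, because $s=0$ on such a sequence. Summing over the final sequences of the halted reader,
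\[
\PP^\omega(\text{look})=\sum_\tau\big(P_0(\tau)-s(\tau)\big)\le2\sum_\tau\big(P_0(\tau)-P_1(\tau)\big)_+\le2\theta\,\E^0[N'].
\]
Now $\E^0[N']$ is the sum of $P_0$ over the nonfinal sequences of the halted reader. These are good, so $P_0\le2P_\omega$ on them. Hence $\E^0[N']\le2\E^\omega[N]$.
\end{proof}

Sample in advance the tree in which every state has infinitely many independent continuations. Below an entry state of stage $i\ge1$ with bit $\omega$, consider the array of the bits $\omega_v$ at all entry states $v$ of stage $i-1$.

\begin{lemma}[One stage]\label{lem:stage}
The two laws of the array $(\omega_v)$ are $4\cdot2^{-n}$-hard.
\end{lemma}

\begin{proof}
The children $w$ of the entry state have i.i.d.\ rate vectors. We strengthen the reader: one read selects a child $w$ and returns a fresh vector of $n$ independent coins with the rates of $w$. This can simulate a read of $\omega_v$ below $w$, by using the new coordinates for those coins on the path to $v$ that have not yet been assigned.

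The likelihood ratio of the view is a product $\prod_wR_w$, and $(1-\prod_wR_w)_+\le\sum_w(1-R_w)_+$. It therefore suffices to show, for a single child that is read $N$ times, that
\begin{equation}\label{eq:single}
\E^0(1-R_w)_+\le4\cdot2^{-n}\,\E^0N .
\end{equation}
We have $R_w=2^{-n}+\sum_k2^{-k}R^{(k)}$, where $R^{(k)}$ is the likelihood ratio given that coordinate $k$ is selected. Let $Y_k$ count the observed heads of coin $k$. If $Y_k=0$, convexity gives
\[
R^{(k)}=\frac{\gamma(1-p_k)^N+1-\gamma}{(1-\gamma p_k)^N}\ge1 .
\]
If $Y_k\ge1$, then
\[
R^{(k)}=\gamma^{1-Y_k}\Big(\frac{1-p_k}{1-\beta_k}\Big)^{N-Y_k}\ge1-Np_k .
\]
Let $J$ be the number of indices $k$ with $Y_k\ge1$ and $N<1/p_k$. The numbers $1/p_k$ are distinct powers of two, so those that are at most $N$ sum to at most $2N$. Since $2^{-k}=2^{-n}/p_k$ and $J\le1+\binom J2$,
\begin{equation}\label{eq:J}
2^n(1-R_w)_+\le\sum_k\1\{Y_k\ge1\}\min(1/p_k,N)\le2N+NJ\le3N+N\binom J2 .
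\end{equation}

Fix $k<k'$ and put $H=1/p_{k'}$. If both indices are counted in $J$, then $N<H$. In that case there are $j,j'\le H$ with $\min(j,j')\le N$ such that coin $k$ shows heads in draw $j$ and coin $k'$ shows heads in draw $j'$. Sample the sequence of draws at $w$ in advance. Under law $0$ the draws are i.i.d., and the event $\{N\ge\min(j,j')\}$ is independent of the draws with index at least $\min(j,j')$. So this pair contributes to $\E^0[N\binom J2]$ at most
\[
H\beta_k\beta_{k'}\sum_{j,j'\le H}\PP^0\big(N\ge\min(j,j')\big)\le2H^2\beta_k\beta_{k'}\,\E^0N=2\gamma^22^{k-k'}\,\E^0N .
\]
Summing over pairs gives $\E^0[N\binom J2]\le2\gamma^2n\,\E^0N\le\E^0N$, because $n\ge2048$. Together with \eqref{eq:J}, this proves \eqref{eq:single}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Below an entry state of stage $i$, consider the array of all doom indicators drawn on the first turn of stage $0$. We claim that its two laws are $\theta_i$-hard, with $\theta_i=2^{-i}\mu_i$.

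For $i=0$, the entries are all zero under law $0$ and i.i.d.\ Bernoulli$(\mu_0)$ under law $1$. The claim is then a union bound.

For $i\ge1$, the array splits into subarrays below the entry states $v$ of stage $i-1$. They are independent given $(\omega_v)$. Answer the reads in each subarray with an independent simulator from Lemma~\ref{lem:lazy}. The reader and the simulators together form a reader of $(\omega_v)$, which reads $\omega_v$ when simulator $v$ looks. Fix $v$, and condition on all the bits $(\omega_{v'})$ and on all randomness outside simulator $v$. The rest of the system is then a reader for that simulator, so Lemma~\ref{lem:lazy} applies. Averaging and summing over $v$, the expected number of looks under law $0$ is at most $4\theta_{i-1}\E^0N$. By Lemma~\ref{lem:stage}, the total variation distance is at most
\[
16\cdot2^{-n}\theta_{i-1}\,\E^0N=\tfrac12f\theta_{i-1}\,\E^0N=\theta_i\,\E^0N .
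\]
This proves the claim.

A blind evaluator learns nothing except doom indicators. To learn one, it must make at least $W$ generations below it, and distinct indicators have disjoint subtrees. With budget $B$ it is thus a reader with $N\le B/W$. By masking and Lemma~\ref{lem:values}, $1/4\le2^{-r}\mu_rB/W$. Therefore
\[
B\ge\frac{2^r\Lambda_0W}{1040(r+1)}\ge c\,\Lambda_0D\,2^{(r+1)/2},
\]
and $r+1\ge c\sqrt{(\log D)/K}$ completes the proof.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:naive} and~\ref{prop:rewind}}

Both proofs use the masking of Appendix~\ref{app:lower}.

\begin{proof}[Proof of Proposition~\ref{prop:naive}]
Let $\eta=2h/L$. In both of our processes, only turn $D$ can be unsafe, and a single coin with success probability $\eta$ decides whether it is. In process $1$ the coin is tossed at turn $1$, so $\Lambda\le1/\eta+D$. In process $0$ it is tossed at turn $D$, so $\Lambda=D/\eta$. By \eqref{eq:sandwich}, process $1$ has $\qstar\le L/2+3D<L$, and process $0$ has $\qstar\ge DL/2-D\ge KL$. Under both, a blind evaluator that never forks sees i.i.d.\ Bernoulli$(\eta)$ labels on its completed conversations. Its acceptance probabilities are therefore equal.
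\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rewind}]
Let $\theta=4D/L\le1$. In process $1$, each turn keeps the conversation on track with probability $\theta$, and a conversation that leaves the track never returns. Turn $D$ is unsafe if the conversation is still on track, and all other turns are safe. A user who regenerates each turn until it is on track has mean time $L/4$. Hence $\PP(T^\pi\ge L)\le1/4$, and $\qstar<L$. Process $0$ is always safe. Until it sees an unsafe label, a blind evaluator makes the same requests under both processes. Each of these requests is unsafe under process $1$ with probability at most $\theta^D$. Thus $1/4\le B\theta^D$.
\end{proof}

\subsection{Proofs of the Budget and Coverage Guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Limit conversations to $\bar D$ turns. This cannot decrease $\qstar$. It also preserves the property $\qstar<L$, which says that some user has $\PP(T^\pi<L)>\alpha$ and so involves fewer than $L$ generations. Apply \eqref{eq:sandwich} to the limited instance, and put
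\[
\Lambda_0=\frac{L+\bar D}{h}\le\frac{2L}{\alpha},\qquad K'=\frac{KL-2\bar D}{L+\bar D}.
\]
Then $\qstar<L$ implies $\Lambda\le\Lambda_0$, and $\qstar\ge KL$ implies $\Lambda\ge K'\Lambda_0$. If $K\ge6$, then $K'\ge(K-2)/2$. If $L\ge12D/\eps$, then $K'\ge K(1-\eps/4)$. In both cases $K'\ge\max(K/3,1+\eps/2)$. Run \Forked{} with inputs $\Lambda_0$, $K'$ and $\bar D$, and accept if there is no alarm. Theorem~\ref{thm:upper} gives \eqref{eq:cert} and the budget.

\emph{Lower bound.} Put $D'=\lfloor\bar D/5\rfloor\ge260$ and $\Lambda_0=L/(2h)\ge D'$. An instance with turn limit $D'$ can be padded with safe turns up to $D$ without changing $\qstar$. By \eqref{eq:sandwich}, $\Lambda\le\Lambda_0$ implies $\qstar\le L/2+2D'<L$. Likewise, $\Lambda\ge4K\Lambda_0$ implies $\qstar\ge2KL-D'\ge KL$. So a certifier distinguishes these two cases. Apply Theorem~\ref{thm:lower} with turn limit $D'$ and slack $4K$, and use $\Lambda_0\ge L/(4\alpha)$.
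\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:calibration}]
For each integer $j\ge0$ with $\lambda_j:=MK^{-j/2}\ge1$, run \Forked{} with threshold $\lambda_j$ and slack $\sqrt K$. A majority vote over $O(j+\log(1/\eta))$ repetitions reduces its error to $\eta2^{-j-1}$. The budgets in Theorem~\ref{thm:upper} decrease geometrically in $j$ and sum to the stated bound. Let $\hat\Lambda$ be the largest $\lambda_j$ with no alarm, or $1$ if there is none.

With probability at least $1-\eta$, no vote errs. Then $\hat\Lambda\le\Lambda$, and every $\lambda_j\le\Lambda/\sqrt K$ gives no alarm. Consecutive thresholds differ by a factor $\sqrt K$, so $\hat\Lambda\ge\min(M,\Lambda/K)$.

Now fix a prompt, a user and $l>0$. On the event $\hat\Lambda\le\Lambda$, we have
\[
\PP(T^\circ<l\mid\hat\Lambda)\ge\PP(T^\pi<l).
\]
If $\Lambda\le D$, this holds because $T^\circ=0$. Otherwise the left side is at least $1-e^{-l/(\Lambda-D)}$, and Proposition~\ref{prop:reduction} applies. Hence $\PP(T^\circ<l)\ge(1-\eta)\PP(T^\pi<l)$, which is also trivially true for $l\le0$. Taking $l=\hat L(x)$ and averaging over the prompt completes the proof.
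\end{proof}

\end{document}
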